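\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Etr}{\mathcal{E}_{\mathrm{train}}}
\newcommand{\Ete}{\mathcal{E}_{\mathrm{test}}}
\newcommand{\tl}{\tilde\lambda}

\title{A Short Proof of the Sharp Asymptotics of\\
Kernel Ridge Regression in the Polynomial Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When kernel ridge regression (KRR) is trained on $n\asymp d^K$ points of the
sphere in $\mathbb{R}^d$, its training and test errors converge to explicit
limits, as shown by Hu and Lu. Existing proofs split the kernel matrix by degree
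and control the spectrum of each piece. We give a short proof of the full theorem
that needs none of these spectral estimates. Concentration of measure shows that
the resolvent of the kernel matrix has an almost constant diagonal. One
leave-one-out identity then treats all degrees at once and yields the training
error. The test error follows by convexity and a comparison of means. The
convergence holds in $L^1$, and hence in probability.
\end{abstract}

\section{Introduction}

Given samples $(x_i,y_i)_{i\le n}$, a positive semi-definite kernel with
reproducing kernel Hilbert space $\mathcal H$, and a parameter $\lambda>0$,
kernel ridge regression (KRR) returns
\begin{equation}\label{eq:krr}
\hat h=\operatorname*{argmin}_{h\in\mathcal H}\
\sum_{i=1}^n\,[y_i-h(x_i)]^2+\lambda\|h\|_{\mathcal H}^2 .
\end{equation}
Its \emph{training error} $\Etr$ is the minimum in \eqref{eq:krr} divided by $n$.
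Its \emph{test error} is
\[
\Ete=\E_{\mathrm{new}}\big[\E(y_{\mathrm{new}}\mid x_{\mathrm{new}})
-\hat h(x_{\mathrm{new}})\big]^2 ,
\]
where the average is over a fresh sample only. Both errors are random, since they
depend on the training set.

For inner-product kernels on a high-dimensional sphere, \citet{GMMM} showed that
KRR with $d^{K-1}\ll n\ll d^K$ learns the part of the target of degree less than
$K$ and nothing else. The degree-$K$ part is acquired in the window
$n\asymp d^K$, where the test error may rise before it falls. Formulas for this
window were predicted by \citet{BCP} and \citet{CBP}, and proved for single-index
targets by \citet{HL}.

How much random matrix theory does this theorem require? The proof of \citet{HL}
treats three ranges of degrees separately. Degrees below $K$ are handled by the
matrix Bernstein inequality. Degrees above $K$ are replaced by a multiple of the
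identity, using an operator norm bound that \citet{GMMM} prove by the moment
method. Degree $K$ relies on the resolvent analysis of \citet{LY}. Further lemmas
bound the interactions between the three ranges. We show that all of these steps
can be omitted. Our proof quotes only classical results: the basic properties of
spherical harmonics, Schoenberg's theorem, and concentration of measure on a
product of spheres.

The other proofs that we know also split the kernel matrix. \citet{M22} and
\citet{Xiao} study targets with random high-degree coefficients. They combine the
same low-degree and high-degree approximations with a Marchenko--Pastur law for
the degree-$K$ harmonics. \citet{MS} obtain non-asymptotic estimates for general
fixed targets. They use an operator norm approximation for the high degrees, and
hypercontractivity and a Hanson--Wright type inequality for the other degrees.

Several of our ingredients are borrowed. Treating a resolvent as a Lipschitz
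function of concentrated data is the method of \citet{EK09}, \citet{LLC} and
\citet{LC}. \citet{KNT} apply that method to KRR with Lipschitz quantum feature
maps and targets in the span of the features. Discarding the far tail of a kernel
by a Frobenius norm bound appears in \citet{EK10} and \citet{GMMM}. The
leave-one-out identity is the one behind generalized cross-validation \citep{CW},
whose consistency for KRR is studied by \citet{MS}. Differentiating the training
error by convexity is a device used by \citet{HL} themselves. Our contribution is
to see that the flatness of the resolvent diagonal is enough to handle all
degrees together (Proposition~\ref{prop:mean}), and that the low-degree part of
the test error never has to be estimated (Sec.~\ref{sec:finish}).

\section{Main Results}

\subsection{Model}

Let $\mathcal S$ be the sphere of radius $\sqrt d$ in $\mathbb R^d$, and fix
$\xi\in\mathcal S$. The inputs $x_i$ are independent and uniform on $\mathcal S$.
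The labels are
\[
y_i=g(\eta_i)+\sigma z_i,\qquad \eta_i=x_i^\T\xi/\sqrt d ,
\]
where the $z_i$ are standard Gaussian variables, independent of each other and of
the inputs. The kernel is $(x,x')\mapsto f(x^\T x'/d)$. The functions $f,g$ and
the numbers $\lambda>0$, $\sigma\ge0$ do not depend on $d$.

\subsection{Technical Assumptions}

\begin{enumerate}
\item[(A.1)] For an integer $K\ge1$, we have $n/(d^K/K!)\to\delta\in(0,\infty)$
as $d\to\infty$.
\item[(A.2)] The function $f$ is continuous on $[-1,1]$, and the kernel is
positive semi-definite for every $d$.
\item[(A.3)] The numbers $\mu_k=f^{(k)}(0)/k!$ are positive for $0\le k\le K$.
\item[(A.4)] The function $g$ is measurable, and $|g|$ is bounded by a
polynomial.
\end{enumerate}
The theorem of \citet{Sch} states that (A.2) holds if and only if
\begin{equation}\label{eq:schoenberg}
f(\rho)=\sum_{k\ge0}\mu_k\rho^k\quad\text{on }[-1,1],\qquad
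\mu_k\ge0,\qquad\sum_{k\ge 0}\mu_k<\infty .
\end{equation}
In particular, the derivatives in (A.3) exist.

\begin{rem}
These conditions hold in the setting of \citet{HL}. They take $f$ bounded and
smooth near $0$, and use the expansion of the kernel in spherical harmonics
pointwise, including on the diagonal. That expansion has non-negative
coefficients with sum $f(1)$, so it converges uniformly and $f$ is continuous.
Continuity cannot simply be dropped: raising $f(1)$ by one changes no $\mu_k$,
but adds the identity to the kernel matrix. Their version of (A.3) is a lower
bound on the coefficients of that expansion. It is equivalent to ours by
Lemma~\ref{lem:coef}.
\end{rem}

\subsection{Main Results and Insights}

Let $H_k$ be the orthonormal Hermite polynomials, let $G\sim\mathcal N(0,1)$, and
put
\[
\alpha_k=\E[g(G)H_k(G)],\qquad \tl=\lambda+\sum_{k>K}\mu_k .
\]
Let $R_\star$ be the positive solution of $1/R=\tl+\mu_K/(1+\delta\mu_KR)$, and
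define $\theta$ as follows:
\[
R_\star=\frac{-(\tl+\mu_K-\delta\mu_K)
+\sqrt{(\tl+\mu_K-\delta\mu_K)^2+4\tl\delta\mu_K}}{2\tl\delta\mu_K},
\qquad
\theta=\frac{(1+\delta\mu_KR_\star)^2}{\delta\mu_K^2R_\star^2}.
\]
The following is Theorem~1 of \citet{HL}, where it is stated with convergence in
probability.

\begin{thm}\label{thm:main}
Assume (A.1)--(A.4). As $d\to\infty$, the following limits hold in $L^1$:
\begin{align}
\Etr&\to\lambda\bigg[\frac{\alpha_K^2R_\star}{1+\delta\mu_KR_\star}
+\Big(\sigma^2+\sum_{k>K}\alpha_k^2\Big)R_\star\bigg],\label{eq:train}\\
\Ete&\to\frac1{\theta-1}\bigg[\frac{\theta\alpha_K^2}{(1+\delta\mu_KR_\star)^2}
+\theta\sum_{k>K}\alpha_k^2+\sigma^2\bigg].\label{eq:test}
\end{align}
\end{thm}

The proof rests on three observations about the resolvent
$\bm R=(\lambda\bm I+\bm K)^{-1}$ of the kernel matrix $\bm K$.

\textbf{The diagonal is flat.} Up to a negligible error, $\bm R$ is an
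$O(d^{-1/2})$-Lipschitz function of the inputs, however large $\|\bm K\|$ is. Its
diagonal entries are therefore all close to one number $1/s$.

\textbf{All degrees obey one equation.} With a flat diagonal, adding one sample
shows that $\bm R$ acts on average as $(s+nT)^{-1}$, where $T$ is the integral
operator of the kernel. The error is uniform over all square-integrable
functions. The three ranges of degrees appear only when we take limits in this
deterministic expression.

\textbf{A lower bound suffices for the test error.} The extra sample also gives
the mean of the test error. The degrees $k\ge K$ already account for all of this
mean, so the lower degrees contribute nothing.

\subsection{Limitations of the Current Work}

Like the original theorem, our result is asymptotic and keeps $\lambda>0$ fixed.
It does not recover the multiplicative error bounds or the ridgeless results of
\citet{MS}. We also use rotational invariance and Lipschitz concentration, so the
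argument as written does not cover the hypercube treated by \citet{M22}.

\section{Proof of Main Results}

\subsection{Notations and Standard Facts}

Limits are taken as $d\to\infty$, and $C,c>0$ denote constants independent of
$d$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$
for the Frobenius norm.

Let $\omega=(x,z)$ be a generic sample and let $\omega_i=(x_i,z_i)$. Let $L^2$ be
the space of square-integrable functions of $\omega$, with inner product
$\langle\cdot,\cdot\rangle$. It contains the noise $z$ and the label
$y=g(\eta)+\sigma z$, where $\eta=x^\T\xi/\sqrt d$. For $u\in L^2$, the bold
letter $\bm u$ denotes the vector $(u(\omega_i))_{i\le n}$.

Appendix~\ref{app:sh} recalls the spherical harmonics $Y_{k\ell}$,
$\ell\le N_k$, and the polynomials $Q_k$ and $q_k$. Let $P_k$ be the orthogonal
projection of $L^2$ onto the degree-$k$ harmonics in $x$. Put
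$P_>=I-\sum_{k\le K}P_k$, and note that $P_>z=z$. Lemma~\ref{lem:coef} in
Appendix~\ref{app:coef} gives
\begin{gather}
f=\sum_{k\ge0}\mu_{k,d}Q_k,\qquad\mu_{k,d}\ge0,\qquad
\mu_{k,d}\to\mu_k>0\ \ (k\le K),\qquad
\lambda+\sum_{k>K}\mu_{k,d}\to\tl,\label{eq:kernel}\\
P_Ky=\alpha_{K,d}\,q_K(\eta),\qquad\alpha_{K,d}\to\alpha_K,\qquad
\|P_>y\|_{L^2}^2\to\nu:=\sigma^2+\sum_{k>K}\alpha_k^2.\label{eq:label}
\end{gather}
We use nothing about the kernel beyond \eqref{eq:kernel}. \emph{From now on, $f$
may depend on $d$, provided that \eqref{eq:kernel} holds.} This will let us
perturb the single coefficient $\mu_{K,d}$. The number $f(1)=\sum_k\mu_{k,d}$
remains bounded.

The integral operator $(Tu)(\omega)=\E_{\omega'}[f(x^\T x'/d)\,u(\omega')]$
equals $\sum_k\tau_kP_k$, where $\tau_k=\mu_{k,d}/N_k$. By (A.1) and
\eqref{eq:kernel},
\begin{equation}\label{eq:tau}
n\tau_k\to\infty\ \ (k<K),\qquad n\tau_K\to\delta\mu_K,\qquad
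\sup_{k>K}n\tau_k\le\frac{nf(1)}{N_{K+1}}\to0 .
\end{equation}

Let $\bm K$ and $\bm Q_k$ be the positive semi-definite matrices with entries
$f(x_i^\T x_j/d)$ and $Q_k(x_i^\T x_j/d)$. Set
\[
\bm R=(\lambda\bm I+\bm K)^{-1},\qquad\bm w=\bm R\bm y,\qquad
F=\tfrac1n\,\bm y^\T\bm R\bm y .
\]
Then $\|\bm R\|\le1/\lambda$. The solution of \eqref{eq:krr} is
$\hat h(x)=\sum_iw_if(x^\T x_i/d)$, and
\[
\Etr=\lambda F,\qquad \Ete+\sigma^2=\|y-\hat h\|_{L^2}^2 .
\]

We need two facts about the uniform distribution. First, each single $\omega_i$ is
independent of the Gram matrix $(x_j^\T x_l)_{j,l}$. To see this, apply one
independent Haar rotation to all the inputs. This preserves the Gram matrix and
the law of the sample, and it makes $x_i$ uniform conditionally on the original
sample. Hence, for every non-negative function $D$ of the Gram matrix,
\begin{equation}\label{eq:indep}
\tfrac1n\,\E\big[D\,\|\bm u\|^2\big]=\E[D]\,\|u\|_{L^2}^2 .
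\end{equation}

Second, let $\bm X\in\mathcal S^n$ have rows $x_i$, and let $d\ge4$. If
$\varphi:\mathcal S^n\to\mathbb R$ is $L$-Lipschitz for the Frobenius norm, then
\begin{equation}\label{eq:levy}
\mathbb P\big(|\varphi(\bm X)-\E\varphi(\bm X)|\ge t\big)\le Ce^{-ct^2/L^2}
\qquad(t>0),
\end{equation}
with absolute constants $C,c$. This is the concentration inequality for a compact
manifold with a positive lower bound on its Ricci curvature
\citep[Theorem~2.4 and Chapter~5]{Led}. For $\mathcal S^n$, the curvature is
$(d-2)/d\ge1/2$ for every $n$.

\subsection{Proof of the Training Error Formula}

\subsubsection{Concentration}

\begin{prop}\label{prop:conc}
We have \textup{(a)} $\E\max_i(R_{ii}-\E R_{ii})^2\to0$, and \textup{(b)}
$\E|F-\E F|\to0$.
\end{prop}

\begin{proof}
\emph{Truncation.} Let $f^\circ=\sum_{k\le2K}\mu_{k,d}Q_k$, with kernel matrix
$\bm K^\circ$. Put
\[
\lambda^\circ=\lambda+f(1)-f^\circ(1)\ge\lambda,\qquad
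\bm A=(\lambda^\circ\bm I+\bm K^\circ)^{-1}.
\]
The matrix $\bm R^{-1}-\bm A^{-1}$ has zero diagonal. By the orthogonality
relation \eqref{eq:orth}, each of its other entries has second moment
$\sum_{k>2K}\mu_{k,d}^2/N_k\le f(1)^2/N_{2K+1}$. Therefore
\[
\E\|\bm R-\bm A\|^2\le\lambda^{-4}\,\E\|\bm R^{-1}-\bm A^{-1}\|_F^2
\le\frac{Cn^2}{N_{2K+1}}\to0 .
\]
By \eqref{eq:indep}, also $\frac1n\E|\bm y^\T(\bm R-\bm A)\bm y|\to0$. So it is
enough to prove (a) and (b) with $\bm A$ in place of $\bm R$.

\emph{Lipschitz bound.} We have $\bm K^\circ=\bm\Phi\bm\Phi^\T$, where the rows
of $\bm\Phi$ are the vectors
$\phi(x_i)=(\sqrt{\tau_k}\,Y_{k\ell}(x_i))_{k\le2K,\,\ell\le N_k}$. The
polynomial $f^\circ$ has degree at most $2K$ and is bounded by $f(1)$ on
$[-1,1]$. All norms on the polynomials of degree at most $2K$ are equivalent, so
its derivative is bounded there by a constant $C$. With $\rho=x^\T x'/d$, we get
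\[
\|\phi(x)-\phi(x')\|^2=2[f^\circ(1)-f^\circ(\rho)]\le2C(1-\rho)
=C\|x-x'\|^2/d .
\]
If $\bm\Phi'$ and $\bm A'$ correspond to a second input matrix $\bm X'$, then
\[
\bm A-\bm A'=\bm A(\bm\Phi'-\bm\Phi)\bm\Phi'^\T\bm A'
+\bm A\bm\Phi(\bm\Phi'-\bm\Phi)^\T\bm A' .
\]
Here $\|\bm A\|\le1/\lambda$ and
$\|\bm A\bm\Phi\|\le\sup_{t\ge0}t/(\lambda+t^2)=1/(2\sqrt\lambda)$, and the same
bounds hold with primes. Thus
\begin{equation}\label{eq:lip}
\|\bm A-\bm A'\|\le\lambda^{-3/2}\|\bm\Phi-\bm\Phi'\|_F
\le Cd^{-1/2}\|\bm X-\bm X'\|_F .
\end{equation}

\emph{Proof of (a).} By \eqref{eq:levy}, \eqref{eq:lip} and a union bound,
\[
\mathbb P\big(\max_i|A_{ii}-\E A_{ii}|\ge t\big)\le Cne^{-cdt^2}\to0
\]
for each $t>0$. The maximum is at most $1/\lambda$, so (a) follows.

\emph{Proof of (b).} Write $\bm y=\bm g+\sigma\bm z$, where
$\bm g=(g(\eta_i))_{i\le n}$. Given $\bm X$, the variable
$\frac1n\bm y^\T\bm A\bm y$ has variance
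$n^{-2}(4\sigma^2\|\bm A\bm g\|^2+2\sigma^4\|\bm A\|_F^2)$, whose expectation is
$O(1/n)$. Its conditional mean is
$\frac1n\bm g^\T\bm A\bm g+\frac{\sigma^2}n\Tr\bm A$. The trace term concentrates
by (a), which leaves $\frac1n\bm g^\T\bm A\bm g$.

Suppose first that $g$ is bounded and Lipschitz. Then $\bm g/\sqrt n$ is a
bounded and $Cn^{-1/2}$-Lipschitz function of $\bm X$. Since $n\ge cd$, the bound
\eqref{eq:lip} shows that $\frac1n\bm g^\T\bm A\bm g$ is $Cd^{-1/2}$-Lipschitz.
Its variance is then $O(1/d)$ by \eqref{eq:levy}.

For general $g$, choose a bounded Lipschitz function $\tilde g$ close to $g$ in
$L^2(e^{-t^2/4}dt)$. By the Cauchy--Schwarz inequality,
\[
\tfrac1n\,\E\big|\bm g^\T\bm A\bm g-\tilde{\bm g}^\T\bm A\tilde{\bm g}\big|
\le\lambda^{-1}\|(g-\tilde g)(\eta)\|_{L^2}\,\|(g+\tilde g)(\eta)\|_{L^2}.
\]
The density bound \eqref{eq:density} makes the right side arbitrarily small,
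uniformly in $d$.
\end{proof}

\subsubsection{Adding One Sample}

\begin{prop}\label{prop:mean}
There are numbers $s_d\in[\lambda,\lambda+f(1)]$ and $\varepsilon_d\to0$ such
that, for all $u,v\in L^2$,
\begin{equation}\label{eq:equiv}
\Big|\tfrac1n\E[\bm v^\T\bm R\bm u]-\big\langle v,(s_d+nT)^{-1}u\big\rangle\Big|
\le\varepsilon_d\|u\|_{L^2}\|v\|_{L^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:gcv}
\E\|y-\hat h\|_{L^2}^2-\frac{s_d^2}{n}\,\E\|\bm R\bm y\|^2\to0 .
\end{equation}
\end{prop}

\begin{proof}
Add an independent sample $\omega_0$. A superscript $+$ marks objects built from
$\omega_0,\dots,\omega_n$, with coordinates numbered from $0$. Every positive
definite matrix satisfies $M_{ii}(M^{-1})_{ii}\ge1$, so
\[
\lambda\le1/R^+_{ii}\le\lambda+f(1).
\]
Define $s_d=1/\E R^+_{00}$ and $\Delta=\max_i|1/R^+_{ii}-s_d|$. The samples are
exchangeable, so Proposition~\ref{prop:conc}(a), applied with $n+1$ samples,
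gives $\E\Delta^2\to0$.

Let $\|u\|_{L^2}=1$. Within this proof, let $\bm w=\bm R\bm u$ and
$\bm w^+=\bm R^+\bm u^+$, and let
\[
r=u(\omega_0)-\sum_{i=1}^nw_if(x_0^\T x_i/d)
\]
be the residual at the new sample. Checking row by row, we find
$(\lambda\bm I+\bm K^+)(0,\bm w)=\bm u^+-r\bm e_0$. Multiplying by $\bm R^+$
gives
\begin{equation}\label{eq:loo}
\bm w^+-(0,\bm w)=r\,\bm R^+\bm e_0,
\qquad\text{and in particular}\qquad r=w_0^+/R^+_{00}.
\end{equation}
By exchangeability, $\E(w_0^+)^2=\E\|\bm w^+\|^2/(n+1)\le\lambda^{-2}$, and so
$\E r^2\le C$. Using \eqref{eq:loo}, exchangeability again, and
\eqref{eq:indep}, we obtain
\begin{align}
\E(r-s_dw_0^+)^2&\le\E[\Delta^2(w_0^+)^2]
=\frac{\E[\Delta^2\|\bm w^+\|^2]}{n+1}
\le\frac{\E[\Delta^2\|\bm u^+\|^2]}{(n+1)\lambda^2}
=\frac{\E\Delta^2}{\lambda^2},\label{eq:e1}\\
\E(w_1^+-w_1)^2&\le\frac{\E\|\bm w^+-(0,\bm w)\|^2}{n}
\le\frac{\E r^2}{n\lambda^2}\le\frac Cn.\label{eq:e2}
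\end{align}
Both bounds tend to zero, and neither depends on $u$.

Define $b,b^+\in L^2$ by $b(\omega_i)=\E[w_i\mid\omega_i]$ and
$b^+(\omega_i)=\E[w_i^+\mid\omega_i]$. By exchangeability, these functions do not
depend on $i$. Since $\omega_0$ is independent of the other samples,
\[
\E[r\mid\omega_0]=(u-nTb)(\omega_0).
\]
Jensen's inequality now turns \eqref{eq:e1} and \eqref{eq:e2} into
\[
\|u-nTb-s_db^+\|_{L^2}\to0,\qquad\|b^+-b\|_{L^2}\to0 .
\]
Hence $\|u-(s_d+nT)b\|_{L^2}\to0$. The operator $T$ is positive semi-definite, so
$\|(s_d+nT)^{-1}\|\le1/\lambda$. It follows that
$\|b-(s_d+nT)^{-1}u\|_{L^2}\to0$, uniformly in $u$. This proves
\eqref{eq:equiv}, because
$\frac1n\E[\bm v^\T\bm R\bm u]=\E[v(\omega_1)w_1]=\langle v,b\rangle$.

Finally, $w_0^+$ and $w_1^+$ have the same law. So \eqref{eq:e1} and
\eqref{eq:e2} also give $\E r^2-s_d^2\,\E w_1^2\to0$. By homogeneity this applies
to $u=y$, whose norm is bounded, and it then reads \eqref{eq:gcv}.
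\end{proof}

\subsubsection{Taking the Limit}

To identify $s_d$, take the trace of $(\lambda\bm I+\bm K)\bm R=\bm I$. We have
$\bm K=\sum_{k,\ell}\tau_k\bm Y_{k\ell}\bm Y_{k\ell}^\T$ and
$\E\Tr\bm R=\E[\bm z^\T\bm R\bm z]$, so
\[
1=\frac\lambda n\,\E[\bm z^\T\bm R\bm z]
+\sum_{k,\ell}\frac{\tau_k}n\,\E[\bm Y_{k\ell}^\T\bm R\bm Y_{k\ell}].
\]
Apply \eqref{eq:equiv} to each term, with $Tz=0$ and
$TY_{k\ell}=\tau_kY_{k\ell}$. The errors add up to at most
$(\lambda+f(1))\varepsilon_d$. Together with \eqref{eq:kernel} and
\eqref{eq:tau}, this gives
\[
1=\frac\lambda{s_d}+\sum_{k\ge0}\frac{\mu_{k,d}}{s_d+n\tau_k}+o(1)
=\frac\tl{s_d}+\frac{\mu_K}{s_d+\delta\mu_K}+o(1).
\]
Every limit point $s\ge\lambda$ of the bounded sequence $s_d$ therefore solves
\begin{equation}\label{eq:fixed}
1=\frac\tl s+\frac{\mu_K}{s+\delta\mu_K}.
\end{equation}
The right side is strictly decreasing in $s>0$, and $1/R_\star$ is a solution.
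Thus $s_d\to s=1/R_\star$.

Now take $u=v=y$ in \eqref{eq:equiv}. The limit of $\E F$ can be read off from
\eqref{eq:label} and \eqref{eq:tau}, and Proposition~\ref{prop:conc}(b) yields
\begin{equation}\label{eq:Psi}
F\to\Psi:=\frac{\alpha_K^2}{s+\delta\mu_K}+\frac\nu s\qquad\text{in }L^1 .
\end{equation}
Since $\Etr=\lambda F$, this proves \eqref{eq:train}.

\subsection{Proof of the Test Error Formula}

\subsubsection{Part I: Three Derivatives}

Regard $\Psi$ as a smooth function of $(\tl,\mu_K,\alpha_K)$. For small $|t|$,
make one of the replacements
\[
\lambda\mapsto\lambda+t,\qquad
\mu_{K,d}\mapsto\mu_{K,d}+t,\qquad
g\mapsto g+tH_K .
\]
Each preserves our hypotheses for large $d$. Each shifts one of
$\tl,\mu_K,\alpha_K$ by $t$, and leaves the other two and $\nu$ unchanged. So
\eqref{eq:Psi} holds for the perturbed quantities: $F(t)\to\Psi(t)$ in $L^1$.

In each case $F(t)$ is convex in $t$, because $\bm y^\T\bm M^{-1}\bm y$ is convex
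in $\bm y$ and in $\bm M\succ0$. For $t>0$, this gives
\[
\frac{F(0)-F(-t)}t\le F'(0)\le\frac{F(t)-F(0)}t .
\]
Letting $d\to\infty$ and then $t\downarrow0$ shows that $F'(0)\to\Psi'(0)$ in
$L^1$. In the three cases, $F'(0)$ equals
\[
-\tfrac1n\|\bm w\|^2,\qquad-\tfrac1n\bm w^\T\bm Q_K\bm w,\qquad
\tfrac2n\textstyle\sum_iw_iH_K(\eta_i).
\]

To compute $\Psi'(0)$, set
\[
a=\frac{\delta\mu_K}{s+\delta\mu_K},\qquad B=(1-a)^2\alpha_K^2+\nu .
\]
The partial derivative of the expression \eqref{eq:Psi} in $s$ is $-B/s^2$. Also
$1/\theta=a\mu_K/(s+\delta\mu_K)$, which is less than $1$ by \eqref{eq:fixed}.
Write \eqref{eq:fixed} as $s=\tl+\mu_Ks/(s+\delta\mu_K)$ and differentiate:
\[
\frac{\partial s}{\partial\tl}=\frac\theta{\theta-1},\qquad
\frac{\partial s}{\partial\mu_K}=\frac{s^2}{\delta\mu_K^2(\theta-1)} .
\]
The chain rule now gives the following limits in $L^1$:
\begin{equation}\label{eq:three}
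\frac{s^2}n\|\bm w\|^2\to\frac{\theta B}{\theta-1},\qquad
\frac{\delta\mu_K^2}n\,\bm w^\T\bm Q_K\bm w\to a^2\alpha_K^2+\frac B{\theta-1},
\qquad
\frac{\delta\mu_K}n\sum_iw_iH_K(\eta_i)\to a\alpha_K .
\end{equation}

\subsubsection{Part II: Degrees $K$ and Above}

The expansion of the kernel gives
$P_k\hat h=\tau_k\sum_\ell(\bm w^\T\bm Y_{k\ell})Y_{k\ell}$. Consequently,
\begin{equation}\label{eq:proj}
\|P_k\hat h\|_{L^2}^2=\tau_k\mu_{k,d}\,\bm w^\T\bm Q_k\bm w,\qquad
\langle P_Ky,\hat h\rangle=\tau_K\alpha_{K,d}\sum_iw_iq_K(\eta_i).
\end{equation}
Since $\sum_k\mu_{k,d}\,\bm w^\T\bm Q_k\bm w=\bm w^\T\bm K\bm w\le nF$, we have
$\|P_>\hat h\|_{L^2}^2\le F\sup_{k>K}n\tau_k$. By \eqref{eq:tau} and
\eqref{eq:label},
\begin{equation}\label{eq:high}
\|P_>(y-\hat h)\|_{L^2}^2\to\nu\qquad\text{in probability}.
\end{equation}

In the last sum in \eqref{eq:proj}, we may replace $q_K$ by $H_K$. Indeed, the
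mean absolute error is at most
$n\tau_K|\alpha_{K,d}|\,(\E w_1^2)^{1/2}\|(q_K-H_K)(\eta)\|_{L^2}$, which tends
to zero by Lemma~\ref{lem:coef}. The last two limits in \eqref{eq:three} then
give, in probability,
\begin{equation}\label{eq:crit}
\|P_K(y-\hat h)\|_{L^2}^2\to
\alpha_K^2-2a\alpha_K^2+a^2\alpha_K^2+\frac B{\theta-1}
=(1-a)^2\alpha_K^2+\frac B{\theta-1}.
\end{equation}

\subsection{Finishing the Proof}\label{sec:finish}

Let $W=\|y-\hat h\|_{L^2}^2=\Ete+\sigma^2$ and $m=\theta B/(\theta-1)$. By
\eqref{eq:gcv} and the first limit in \eqref{eq:three}, we have $\E W\to m$.

The variable $W$ is at least the sum of the left sides of \eqref{eq:high} and
\eqref{eq:crit}. That sum tends in probability to $B+B/(\theta-1)=m$. So the
bounded variable $(m-W)_+$ tends to zero in probability, and hence in mean.
Therefore
\[
\E|W-m|=\E(W-m)+2\,\E(m-W)_+\to0 .
\]
Since $1-a=(1+\delta\mu_KR_\star)^{-1}$, the number $m-\sigma^2$ is the right
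side of \eqref{eq:test}. This completes the proof of Theorem~\ref{thm:main}.
\qed

\appendix

\section{Spherical Harmonics}\label{app:sh}

The following facts are standard; see \citet[Chapter~1]{DX}. The space
$L^2(\mathcal S)$ is the orthogonal sum of the spaces of spherical harmonics of
degrees $k\ge0$. Their dimensions $N_k$ are non-decreasing in $k$, and
$N_k\sim d^k/k!$ for fixed $k$. For an orthonormal basis
$(Y_{k\ell})_{\ell\le N_k}$ of the $k$th space, the addition theorem states that
\[
\frac1{N_k}\sum_{\ell=1}^{N_k}Y_{k\ell}(x)Y_{k\ell}(x')=Q_k(x^\T x'/d).
\]
Here $Q_k$ is a polynomial of degree $k$, depending on $d$, with positive leading
coefficient and $|Q_k|\le Q_k(1)=1$ on $[-1,1]$.

If $x,x'$ are independent and uniform, then $\rho=x^\T x'/d$ has the law of
$\eta/\sqrt d$, and
\begin{equation}\label{eq:orth}
\E[Q_j(\rho)Q_k(\rho)]=\mathbf 1_{j=k}/N_k .
\end{equation}
Thus $q_k(t)=\sqrt{N_k}\,Q_k(t/\sqrt d)$ are the orthonormal polynomials for the
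law of $\eta$. By the addition theorem, $q_k(\eta)$ is a degree-$k$ harmonic in
$x$.

The density of $\eta$ is $p_d(t)=c_d(1-t^2/d)_+^{(d-3)/2}$, where
$c_d\to(2\pi)^{-1/2}$. Hence
\begin{equation}\label{eq:density}
p_d(t)\to(2\pi)^{-1/2}e^{-t^2/2},\qquad p_d(t)\le Ce^{-t^2/4}\quad(d\ge6).
\end{equation}

\section{Limits of the Expansion Coefficients}\label{app:coef}

\begin{lem}\label{lem:coef}
Assume (A.2) and (A.4). In the limits below, $k$ is fixed.
\begin{enumerate}
\item[\textup{(a)}] We have $f=\sum_k\mu_{k,d}Q_k$ uniformly on $[-1,1]$, where
$\mu_{k,d}\ge0$, $\sum_k\mu_{k,d}=\sum_k\mu_k$, and $\mu_{k,d}\to\mu_k$.
\item[\textup{(b)}] We have $P_ky=\alpha_{k,d}\,q_k(\eta)$, where
$\alpha_{k,d}\to\alpha_k$. Also $\|(q_k-H_k)(\eta)\|_{L^2}\to0$ and
$\|y\|_{L^2}^2\to\sigma^2+\sum_j\alpha_j^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Expand each monomial as $\rho^j=\sum_{k\le j}c_{jk}Q_k(\rho)$. Setting
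$\rho=1$ gives $\sum_kc_{jk}=1$. By \eqref{eq:orth} and the addition theorem,
\[
c_{jk}=N_k\,\E[\rho^jQ_k(\rho)]
=d^{-j}\sum_\ell\big\|\E[Y_{k\ell}(x)\,x^{\otimes j}]\big\|^2\ge0 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:density} give
$c_{jk}^2\le N_k\,\E\rho^{2j}=O(d^{k-j})$. Hence $c_{jk}\to0$ for $k<j$, and so
$c_{jj}\to1$. Now substitute these expansions into \eqref{eq:schoenberg}. The
double series converges absolutely and uniformly, and
$\mu_{k,d}=\sum_{j\ge k}\mu_jc_{jk}$. These coefficients are non-negative and sum
to $\sum_j\mu_j$. By dominated convergence, $\mu_{k,d}\to\mu_k$.

(b) The law of $\eta$ has compact support, so the $q_k$ form a basis of its $L^2$
space. Thus $g(\eta)=\sum_k\alpha_{k,d}\,q_k(\eta)$ with
$\alpha_{k,d}=\E[g(\eta)q_k(\eta)]$, which identifies $P_ky$. By
\eqref{eq:density} and dominated convergence, $\E\psi(\eta)\to\E\psi(G)$ for
every measurable $\psi$ of polynomial growth. In particular, the moments of
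$\eta$ converge to those of $G$. By the Gram--Schmidt formulas, the coefficients
of $q_k$ then converge to those of $H_k$. This gives
$\|(q_k-H_k)(\eta)\|_{L^2}\to0$. The other two limits follow by taking
$\psi=g^2$ and $\psi=gH_k$.
\end{proof}

\end{document}
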